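# Contextual Blocking Bandits with Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual blocking bandits, an i.i.d. context sets the mean rewards of each round, and a played arm stays unavailable for a fixed delay of at most $d$ rounds. No online player can guarantee more than a $d/(2d-1)$ fraction of the reward of an oracle that knows all contexts. We ask how many future contexts the player must see for this factor to disappear. In the worst case, a window of $\ell$ contexts leaves a relative loss of $\Theta(d/(d+\ell))$. On every fixed instance, however, the loss decays exponentially in $\ell$, with no mixing, gap or uniqueness assumption. A window of length $\Theta(\log T)$ is thus sufficient, and in general necessary, for bounded regret against the oracle itself. When the means are unknown, a logarithmic window gives regret $O(\log T)$ for almost every mean vector and $O(\sqrt{T\log T})$ for every one. The exceptional set cannot be removed: even with unlimited lookahead, every algorithm has regret close to $\sqrt T$ infinitely often on a topologically generic subset of an open set of instances. The main tool is a family of optimal schedules that may never merge, but can be extended locally by solving assignment problems.

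## 1 Introduction

Blocking bandits [2] model resources that need time to recover after each use. In the contextual version of Basu, Papadigenopoulos, Caramanis and Shakkottai [1], a random context fixes the mean rewards of each round, and the player is compared with an oracle that knows the whole context sequence. If $d$ is the largest delay, the best fraction of the oracle's reward that can be guaranteed is $\alpha=d/(2d-1)$, even when the means are known. The learning guarantee of [1] therefore concerns the $\alpha$-regret, which concedes up to half of the reward.

The player of [1] sees no future context, and the oracle sees all of them. Many applications lie in between: a scheduler sees the jobs in its buffer, and a ride-sharing platform sees the rides booked for the next hour. We give the player a window of upcoming contexts and ask: *how long must the window be for the player to compete with the oracle itself?*

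### 1.1 Key challenges

The usual way to use a window is to optimize inside it and then wait for the arms to recover. This loses $O(dT/\ell)$, which is almost linear when $\ell$ is logarithmic. Known exponential bounds rely on the system forgetting its state, and blocking need not have this property. For one arm with delay 2 and constant reward, the odd and the even rounds form two asymptotically optimal schedules that never meet. With many arms and tied means, such schedules can interleave in complicated ways, and optimal schedules of neighboring windows need not fit together.

Learning raises a second difficulty. The analysis in [1] uses the gaps between the finitely many extreme points of a linear program. The oracle's long-run reward is not a piecewise linear function of the means, and its points of non-differentiability can be dense in an open set.

### 1.2 Our contribution

- **Exponential convergence on every instance.** Each instance has a constant $\tau$ such that a player who knows the means and sees $\ell$ contexts ahead has regret at most $\tau+9T\exp(-\ell/\tau)$. A window of about $2\tau\ln t$ at round $t$ gives bounded regret (Theorem 1).
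- **Logarithmic regret with no approximation factor.** With unknown means and a logarithmic window, the regret against the oracle is $O(\log T)$ for Lebesgue-almost every mean vector (Theorem 2). A second algorithm has regret $O(\sqrt{T\log T})$ for every mean vector (Theorem 3).
- **Matching bounds on the window.** A window of length $o(\log T)$ can force regret $T^{1-o(1)}$. The worst-case competitive ratio is $1-\Theta(d/(d+\ell))$ (Theorem 4).
- **No consistent algorithm.** Even with unlimited lookahead, no rate $o(\sqrt T)$ is attainable on all instances, however the constants depend on the instance (Theorem 5).

These results concern information, not computation. Our algorithms run in time exponential in the number of arms, and the underlying optimization is NP-hard [1]. We give no explicit bound on $\tau$. By Theorem 4, it cannot be bounded in terms of the delays and the numbers of arms and contexts.

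### 1.3 Related work

The closest work is [1], which builds on the matching algorithm of Dickerson et al. [3]. Faw et al. [4] treat a single resource and learn the best online policy. None of these papers allows lookahead.

Optimizing block by block gives ratios $1-O(1/\ell)$ in many online problems [5, 6], and the easy half of Theorem 4(b) is this standard argument. Losses that decay exponentially in the window are known for linear-quadratic control [7]. Zhang, Nakahira and Qu [8] obtain them for Markov decision processes, assuming that the state distribution of every policy overlaps that of the optimal policy after a fixed number of steps. This fails for the deterministic dynamics of blocking. Logarithmic windows also appear in admission control, as the load approaches capacity [9] or the number of servers grows [10]. Our system is fixed and only the horizon grows. In reinforcement learning, [11] bounds the gain from lookahead, and [12] learns the best batching policy for a given window.

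Our technique draws on max-plus algebra. An input pattern that forces optimal paths through a single state gives the memory-loss property of Mairesse [13] and the barriers of Lember and Koloydenko [14]. Such a pattern need not exist here. We take from Merlet [15], who proves a central limit theorem for random max-plus products, the idea of using a pattern of minimal rank instead, together with the multiplicativity of nonsingular max-plus permanents. The walk surgery in Lemma 1 comes from the cyclicity theorem [16]. We turn this structure into a causal policy. For learning, we use the principle that curvature gives fast rates to greedy play [17], and obtain the curvature from Alexandrov's theorem [18]. The confidence-bound and two-point arguments are standard [19].

## 2 Problem definition

**Model.** There are $k$ arms and $m$ contexts. The contexts $C_1,C_2,\dots$ are independent, with $\mathbb P(C_t=j)=f_j>0$. In each round the player plays one available arm or skips. Playing arm $i$ at round $t$ makes it unavailable in rounds $t+1,\dots,t+d_i-1$, and $d=\max_i d_i$. Playing the pair $e=(i,j)$, that is, arm $i$ under context $j$, yields an independent draw from a distribution on $[0,1]$ with mean $\mu_e$. The player knows $f$ and the delays, but not the horizon.

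**Lookahead.** We fix nondecreasing integers $\ell_t\ge0$. Before acting at round $t$, the player sees $C_1,\dots,C_{t+\ell_t}$. Rewards are never shown in advance. The model of [1] has $\ell_t=0$.

**Oracle.** A *word* is a finite sequence of contexts. The *value* of a feasible schedule on a word is the sum of the means of its plays. Let $\mathrm{OPT}_\mu(u)$ be the largest value on the word $u$ when all arms start available. The oracle earns $\mathrm{Rew}^*(T)=\mathbb E\,\mathrm{OPT}_\mu(C_1\cdots C_T)$.

**Regret.** Let $\mathrm{reg}(T)\ge 0$ be $\mathrm{OPT}_\mu(C_1\cdots C_T)$ minus the value of the player's schedule up to round $T$. The regret is $\mathrm{Reg}(T)=\mathbb E\,\mathrm{reg}(T)$. This is the $\alpha$-regret of [1] with $\alpha=1$.

**Competitive ratio.** Let $\rho(d,\ell)=\inf_I\sup_\pi\liminf_T \mathrm{Rew}^\pi(T)/\mathrm{Rew}^*(T)$. Here $I$ ranges over instances with largest delay $d$ and $\mu\neq0$, the policy $\pi$ knows $I$ and has constant lookahead $\ell$, and $\mathrm{Rew}^\pi$ is its expected reward. By [1], $\rho(d,0)=d/(2d-1)$.

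A schedule can be split in two, and two schedules can be joined by erasing the first $d$ rounds of the second. Hence
$$\mathrm{OPT}_\mu(u)+\mathrm{OPT}_\mu(u')-d\le \mathrm{OPT}_\mu(uu')\le \mathrm{OPT}_\mu(u)+\mathrm{OPT}_\mu(u').$$
Together with Fekete's lemma, this gives the following.

**Fact 1.** *For $T\le T'$ we have $\mathrm{reg}(T)\le\mathrm{reg}(T')+d$. The limit $g(\mu)=\lim_T \mathrm{Rew}^*(T)/T$ exists, and $Tg(\mu)\le \mathrm{Rew}^*(T)\le Tg(\mu)+d$.*

Subadditivity holds for arbitrary real means, so $g$ is defined on all of $\mathbb R^{km}$. It is convex, coordinatewise nondecreasing and 1-Lipschitz in the maximum norm.

## 3 The full-information problem

In this section the player knows $\mu$. Complete proofs are in Appendix A.

**States and matrices.** The *state* at the start of a round lists the remaining blocking time of each arm. Let $\mathcal S$ be the finite set of states reachable from the one in which all arms are available. A state is determined by the last $d-1$ actions, and $d-1$ skips release every arm. So any state can be steered to any other in exactly $n$ rounds, for every $n\ge2d$.

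Let $V_u(s,s')$ be the largest value of a schedule on $u$ that leads from $s$ to $s'$, or $-\infty$ if there is none. Then $V_{uu'}=V_u\otimes V_{u'}$, where $(X\otimes Y)(a,b)=\max_c[X(a,c)+Y(c,b)]$. Erasing the first $d$ rounds of an optimal schedule and using the last $2d$ for steering gives
$$V_u(s,s')\ge \mathrm{OPT}_\mu(u)-3d\qquad\text{whenever } |u|\ge2d. \tag{1}$$

**Definition 1 (Bottleneck).** A *bottleneck* is a triple $(v,w,R)$, with $v,w$ words of length at least $2d$ and $R\subseteq\mathcal S$, such that
$$V_{vw}(s,s')=\max_{a\in R}\,[V_v(s,a)+V_w(a,s')]\qquad\text{for all } s,s'\in\mathcal S .$$

Bottlenecks exist, since $R=\mathcal S$ always works. We fix one for which $r=|R|$ is as small as possible. The defining identity survives extending $v$ to the left or $w$ to the right, so we may assume $|v|=|w|=h$.

Call a word a *segment* if it begins with $w$ and ends with $v$. For a segment $u$, let $B_u$ be the restriction of $V_u$ to $R\times R$. Its entries are finite. A concatenation of segments is a segment, and Definition 1 gives
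$$B_{uu'}=B_u\otimes B_{u'}. \tag{2}$$

**Optimal assignments.** For a real $R\times R$ matrix $B$, let $\operatorname{per}B=\max_\sigma\sum_aB(a,\sigma(a))$, where $\sigma$ ranges over the permutations of $R$. Call $B$ *nonsingular* if the maximizer is unique.

**Lemma 1.** *For every segment $u$, the matrix $B_u$ is nonsingular.*

*Proof sketch.* If $B_u$ were singular, optimal paths through many copies of $u$ could be routed through fewer than $r$ states at the midpoint. This would give a smaller bottleneck. ∎

Let $\sigma_u$ be the maximizing permutation of $B_u$. Following these permutations loses only a constant, however many segments are traversed.

**Lemma 2.** *Let $u_1,\dots,u_n$ be segments, let $a_0\in R$, and put $a_q=\sigma_{u_q}(a_{q-1})$. Then*
$$\sum_{q=1}^nB_{u_q}(a_{q-1},a_q)=V_{u_1\cdots u_n}(a_0,a_n)\ge\mathrm{OPT}_\mu(u_1\cdots u_n)-3d .$$

*Proof sketch.* Permanents add along nonsingular products. So the $r$ trajectories are jointly optimal, and each must be optimal between its endpoints. ∎

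**The algorithm LA-FI.** Cut time into *frames* of $2h$ rounds. A frame is *marked* if its contexts spell $vw$, and the first round of its second half is then a *checkpoint*. Let $t_0<t_1<\cdots$ be the checkpoints, so that $u_n=C_{t_{n-1}}\cdots C_{t_n-1}$ is a segment. Fix $a_0\in R$ and put $a_n=\sigma_{u_n}(a_{n-1})$. The algorithm arrives at each $t_n$ in state $a_n$, as follows.

1. If, at round $t_{n-1}$, the next marked frame lies entirely within the window, it computes $a_n$ and follows a best schedule on $u_n$ from $a_{n-1}$ to $a_n$.
2. Otherwise, and also before $t_0$, it skips until the next marked frame begins. It then computes the target state and steers to it during the first half of that frame.

Step 2 is possible whenever $\ell_t\ge2h$. Let $p>0$ be the probability that a frame is marked, and set $\tau=4h/p$.

**Theorem 1.** *For every instance and every lookahead sequence with $\ell_1\ge\tau$, LA-FI satisfies*
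$$\mathrm{Reg}(T)\le\tau+9\sum_{t=1}^T\exp(-\ell_t/\tau)\qquad\text{for all }T.$$
*In particular, if $\ell_t\ge2\tau\ln(t+1)$ for all $t$, then $\mathrm{Reg}(T)\le\tau+6$.*

## 4 The bandit problem

We now assume that $\mu$ is unknown. The learner never looks for a bottleneck. It plans optimally for its estimates, and Theorem 1 enters only the analysis. Complete proofs are in Appendix B.

### 4.1 The bandit algorithms

**Block policies.** An $(n,\ell)$-*block policy* is a deterministic rule for $n$ rounds that starts with all arms available and skips its last $\min(n,d)$ rounds. It has lookahead $\ell$ and uses only the contexts of its own block. Its *rate vector* $z$ lists the expected number of plays of each pair, divided by $n$.

Let $\mathcal Z(n,\ell)$ be the finite set of these vectors. Since $f$ is known, a linear function can be maximized over $\mathcal Z(n,\ell)$ by backward induction on the state and the contents of the window.

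**LA-GREEDY.** A *sweep* plays arms $1,\dots,k$ in consecutive rounds, whatever the contexts, and then skips $d$ rounds. Put $\lambda_n=\ell_{2^{n-1}}$. Epoch $n=1,2,\dots$ has three steps.

1. Perform sweeps until $\lambda_n$ have been performed in total.
2. If pair $e$ was played at least $2^{n/2}$ times in the block of epoch $n-1$, let $\hat\mu_e$ be the average of those rewards. Otherwise use its average over all sweeps, or 0 if it has no sample there.
3. Run a $(2^n,\lambda_n)$-block policy that maximizes $\langle\hat\mu,z\rangle$.

Every round $t$ of epoch $n$ satisfies $t\ge2^{n-1}$, so $\lambda_n\le\ell_t$.

**LA-UCB.** Use blocks of lengths $n=1,2,3,\dots$. At the start of block $n$, let $T_{e,n}$ be the number of earlier plays of $e$ and $\hat\mu_e$ their average reward. Set $\bar\mu_e=\min\{1,\hat\mu_e+\sqrt{3\ln n/T_{e,n}}\}$, or $\bar\mu_e=1$ if $T_{e,n}=0$. Run an $(n,\ell_n)$-block policy that maximizes $\langle\bar\mu,z\rangle$.

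### 4.2 Analysis of the regret

The *gap* of a rate vector is $\Delta(z)=g(\mu)-\langle\mu,z\rangle$.

**Lemma 3.** *Every rate vector satisfies $\langle\nu,z\rangle\le g(\nu)$ for all $\nu\in\mathbb R^{km}$. Moreover,*
$$\min_{z\in\mathcal Z(n,\ell)}\Delta(z)\le\eta(n,\ell):=\frac{\tau+d}{n}+9\exp(-\ell/\tau).$$

The next lemma replaces the extreme-point gaps of [1]. Let $\mu^{(e)}$ be $\mu$ with entry $e$ set to zero, and let $\|\cdot\|$ be the Euclidean norm.

**Lemma 4.** *Fix the delays and $f$. For almost every $\mu\in(0,1)^{km}$ there are constants $K,\gamma>0$ and a vector $z^*\ge0$, with support $P$, such that:*

1. *$\|z-z^*\|^2\le K\Delta(z)$ for every rate vector $z$;*
2. *$z_e\le K\Delta(z)$ for every rate vector $z$ and every $e\notin P$;*
3. *$g(\mu)-g(\mu^{(e)})\ge\gamma$ for every $e\in P$.*

Part 1 makes the loss quadratic in the estimation error on $P$. Part 2 makes constant accuracy sufficient outside $P$. Part 3 shows that a block with small regret usually samples every pair of $P$ at a linear rate.

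**Theorem 2.** *Fix the delays and $f$. For almost every $\mu\in(0,1)^{km}$ there is a constant $c_0$ such that, if $\ell_t\ge c_0\ln t$ for all large $t$, then LA-GREEDY satisfies*
$$\mathrm{Reg}(T)\le(k+d)\,\ell_T+O(\log T).$$

A player can always ignore part of a longer window. Thus $\ell_t=\lceil c\ln t\rceil$ with $c\ge c_0$ gives regret $O(\log T)$. Any choice with $\ell_t/\ln t\to\infty$, however slowly, gives regret $O(\ell_T)$ without tuning.

**Theorem 3.** *For every instance, if $\ell_t\ge\tau\ln t$ for all large $t$, then LA-UCB satisfies $\mathrm{Reg}(T)=O(\sqrt{T\log T})$.*

The implied constants in both theorems depend on the instance and the lookahead sequence.

## 5 Hardness of the online problem

The proofs of this section are in Appendix C. The first theorem shows that the logarithmic window of Theorem 1 is necessary, and that the exponential decay is not uniform over instances.

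**Theorem 4.** *Let $d\ge2$.*

*(a) There are a constant $c_d>0$ and an instance with one arm of delay $d$ and three contexts on which every algorithm, even one that knows $\mu$, satisfies*
$$\mathrm{Reg}(T)\ge c_d\,2^{-\ell_T}\left\lfloor\frac{T}{\ell_T+7d}\right\rfloor .$$

*(b) There is an absolute constant $c>0$ such that, for all $\ell\ge0$,*
$$\frac{c\,d}{d+\ell}\le1-\rho(d,\ell)\le\frac{d-1}{d+\ell}.$$

The proof of (a) applies to an open set of mean vectors, so Theorem 2 also needs a logarithmic window. The last theorem shows that "almost every" cannot be dropped from Theorem 2, and that the exponent in Theorem 3 is optimal.

**Theorem 5.** *Consider one arm of delay $d\ge2$, four equally likely contexts and Bernoulli rewards. There is a nonempty open set $U$ of mean vectors with the following property. For every algorithm, even one that sees all contexts in advance, and every positive function $\varphi(T)=o(\sqrt T)$,*
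$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\varphi(T)}=\infty$$
*for all $\mu$ in a dense $G_\delta$ subset of $U$.*

## Appendix A. Full-information problem: omitted proofs

We start with a known property of max-plus permanents and include its short proof.

**Fact 2.** *Let $X,Y$ be real $R\times R$ matrices. If $X\otimes Y$ is nonsingular, then so are $X$ and $Y$, and $\operatorname{per}(X\otimes Y)=\operatorname{per}X+\operatorname{per}Y$.*

*Proof.* Let $\sigma$ be the maximizer for $X\otimes Y$. For each $a$, choose $\kappa(a)$ with
$$(X\otimes Y)(a,\sigma(a))=X(a,\kappa(a))+Y(\kappa(a),\sigma(a)).$$
If $\kappa(a)=\kappa(b)$ for some $a\ne b$, exchanging $\sigma(a)$ and $\sigma(b)$ would not decrease the weight of $\sigma$, contradicting uniqueness. So $\kappa$ is a permutation, and $\operatorname{per}(X\otimes Y)\le\operatorname{per}X+\operatorname{per}Y$.

Conversely, let $\sigma_1,\sigma_2$ be any maximizers for $X,Y$. Then $\sigma_2\circ\sigma_1$ has weight at least $\operatorname{per}X+\operatorname{per}Y$ in $X\otimes Y$. Equality follows, and $\sigma_2\circ\sigma_1=\sigma$. As this holds for every choice of $\sigma_1$ and $\sigma_2$, both are unique. ∎

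### A.1 Proof of Lemma 1

The case $r=1$ is trivial, so let $r\ge2$. View $R\times R$ matrices as complete weighted digraphs with loops, and take all matrix powers with respect to $\otimes$. Subtract a constant from every entry of $B_u$ so that the largest mean weight of a cycle is zero, and call the result $B$. Put
$$D=B^{\,r!},\qquad Q=\{a\in R: D(a,a)=0\}.$$

Closed walks of $B$ and of $D$ have weight at most zero. A node on a zero-weight simple cycle of $B$ belongs to $Q$, because the length of the cycle divides $r!$. Hence $Q\neq\emptyset$. A zero-weight cycle of $D$ expands to a zero-weight closed walk of $B$, which splits into zero-weight simple cycles. So every node on a zero-weight cycle of $D$ also belongs to $Q$.

**Routing through $Q$.** We claim that, for all large $n$,
$$D^{2n}(a,b)=\max_{c\in Q}\,[D^n(a,c)+D^n(c,b)]\qquad\text{for all }a,b\in R. \tag{3}$$

The left side is bounded below independently of $n$, since a walk can wait at a node of $Q$ at no cost. A walk of length $2n$ that avoids $Q$ splits into a simple path and at least $(2n-r)/r$ simple cycles of negative weight. There are finitely many simple cycles, so the weight of such walks tends to $-\infty$ with $n$.

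For large $n$, an optimal walk therefore visits some $c\in Q$. Delete the cycles from its parts before and after that visit, and pad each part to length $n$ with loops at $c$. The weight does not decrease, which proves (3).

Suppose in addition that a zero-weight simple cycle of $D$ contains distinct nodes $c$ and $c'$. In a shortened optimal walk through $c$, insert this cycle, split the walk at $c'$, and pad with loops at $c'$. This is possible for $n\ge2r$. So in this case (3) also holds with $Q\setminus\{c\}$ in place of $Q$.

**Using minimality.** Suppose (3) holds with a proper subset $Q'$ of $R$ in place of $Q$. Let $x$ be the concatenation of $n\cdot r!$ copies of $u$. By (2), $B_x$ differs from $D^n$ by a constant, so
$$B_{xx}(a,b)=\max_{c\in Q'}\,[B_x(a,c)+B_x(c,b)].$$
The word $x$ begins with $w$ and ends with $v$. Applying Definition 1 twice gives
$$V_{vxxw}(s,s')=\max_{a,b\in R}[V_v(s,a)+B_{xx}(a,b)+V_w(b,s')]\le\max_{c\in Q'}[V_{vx}(s,c)+V_{xw}(c,s')].$$
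The reverse inequality is trivial. So $(vx,xw,Q')$ is a bottleneck, contradicting the minimality of $r$.

Hence $Q=R$, and every simple cycle of $D$ other than a loop has negative weight. The identity is then the unique maximizing permutation of $D$. Since $D=B\otimes B^{\,r!-1}$, Fact 2 shows that $B$, and therefore $B_u$, is nonsingular. ∎

### A.2 Proof of Lemma 2

Put $u=u_1\cdots u_n$. Every word $u_1\cdots u_q$ is a segment. So (2), Lemma 1 and Fact 2 give, by induction, $\operatorname{per}B_u=\sum_q\operatorname{per}B_{u_q}$. For each starting state $a_0$, (2) also gives
$$\sum_qB_{u_q}(a_{q-1},a_q)\le B_u(a_0,a_n).$$
Sum these inequalities over $a_0\in R$. The left sides add up to $\sum_q\operatorname{per}B_{u_q}$. The right sides add up to at most $\operatorname{per}B_u$, because $a_0\mapsto a_n$ is a permutation. So every one of the inequalities is an equality. The remaining claim is (1). ∎

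### A.3 Proof of Theorem 1

Frames are marked independently with probability $p$, so almost surely there are infinitely many checkpoints.

**An ideal schedule.** Consider the schedule that agrees with LA-FI before $t_0$ and applies step 1 on every segment. By Lemma 2 and subadditivity, it has $\mathrm{reg}(t_n-1)\le t_0-1+3d$ for all $n\ge1$. By Fact 1, its expected regret at any horizon is at most
$$\mathbb E[t_0-1]+4d\le 2h/p+2h\le\tau.$$

LA-FI agrees with the ideal schedule except on the segments where it uses step 2. Its additional loss is at most the total length of those segments that start in $[1,T]$.

**Long segments.** Let $t$ be the first round of the second half of a frame, and put $N=\lfloor(\ell_t+1-h)/(2h)\rfloor$. Step 2 is used on a segment starting at $t$ exactly when this frame is marked and the next $N$ frames are not. Given this event, the segment has expected length $2h(N+1/p)$.

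Since $(1+y)\exp(-y)\le2\exp(-y/2)$ for $y\ge0$, and $N\ge\ell_t/(2h)-3/2$, the expected contribution of $t$ is
$$p(1-p)^N\cdot2h(N+1/p)\le4h\exp(-pN/2)\le9h\exp(-\ell_t/\tau).$$
The lookahead is nondecreasing, so this is at most $9\sum_{s=t-h+1}^t\exp(-\ell_s/\tau)$. These ranges are disjoint for different frames, and summing over $t\le T$ proves the bound. The last statement follows from $9\sum_{t\ge1}(t+1)^{-2}<6$. ∎

## Appendix B. Bandit problem: omitted proofs

### B.1 Proof of Lemma 3

A block policy can be repeated indefinitely, and it then has long-run value $\langle\nu,z\rangle$ per round under means $\nu$. This proves the first claim.

The second claim is trivial if $\ell<\tau$, since then $\eta>1$. Otherwise run LA-FI for $n$ rounds, replacing the contexts beyond the block by simulated ones, and erase the plays of the last $\min(n,d)$ rounds. By Theorem 1 and Fact 1, the expected value is at least $ng(\mu)-n\,\eta(n,\ell)$. Fixing the simulated contexts at their best values gives a block policy that does at least as well. ∎

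### B.2 Proof of Lemma 4

Alexandrov's theorem [18, Section 6.4] states that a finite convex function on Euclidean space has a second-order Taylor expansion at almost every point. Let $\mu$ be such a point for $g$, and put $z^*=\nabla g(\mu)\ge0$. Then, for some $K_1>0$,
$$g(\mu+\xi)\le g(\mu)+\langle z^*,\xi\rangle+K_1\|\xi\|^2\qquad\text{for all }\xi .$$
For small $\xi$ this follows from the expansion, and for the other $\xi$ from the Lipschitz property. Lemma 3 with $\nu=\mu+\xi$ gives $\Delta(z)\ge\langle\xi,z-z^*\rangle-K_1\|\xi\|^2$. The choice $\xi=(z-z^*)/(2K_1)$ proves part 1 with constant $4K_1$.

Let $\mathbf 1_e$ be the $e$-th coordinate vector. On each line parallel to $\mathbf 1_e$, the function $g$ is convex and nondecreasing. So the line contains at most one point where the derivative is zero but $g$ is not constant on an interval to the right. By Fubini's theorem, these points form a null set, which we discard for each $e$.

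For any remaining $\mu$, there is $\delta_0>0$ with $g(\mu+\delta_0\mathbf 1_e)=g(\mu)$ for all $e\notin P$. Lemma 3 gives $\delta_0z_e\le\Delta(z)$. This proves part 2, with $K=\max(4K_1,1/\delta_0)$.

For $e\in P$, the function $g$ is nondecreasing in coordinate $e$ and has positive derivative at $\mu_e>0$. Hence $g(\mu^{(e)})<g(\mu)$, which proves part 3. ∎

### B.3 Proof of Theorem 2

Let $\mu$ be as in Lemma 4, and set
$$\delta=\min\Big\{\frac1{4kmK},\sqrt{\frac{\gamma}{64kmK}}\Big\},\qquad \beta=\big(1-\exp(-2\delta^2)\big)\min_jf_j,\qquad c_0=\max\{\tau,1/\beta\}.$$
For epoch $n$, write $\xi=\hat\mu-\mu$ and let $z$ be the chosen rate vector. Put $x_n=2^n\,\mathbb E\,\Delta(z)$. We show that $x_n$ is bounded.

For large $n$ we have $\lambda_n\ge c_0(n-1)\ln2$. So both $\eta_n:=\eta(2^n,\lambda_n)$ and $\exp(-\beta\lambda_n)$ are $O(2^{-n})$.

The timetable of the algorithm is deterministic, and the choice of a block policy is independent of the contexts in its block. Given that choice and those contexts, the plays of the block are fixed and their rewards are independent.

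**Coarse accuracy.** Let $\mathcal G$ be the event that $|\xi_e|\le\delta$ for all $e$. The number of sweep samples of $e=(i,j)$ is binomial with parameters $\lambda_n$ and $f_j$. Hoeffding's inequality, applied conditionally on the sample sizes, gives
$$\mathbb P(\mathcal G^c)\le2km\left[\exp(-2\delta^22^{n/2})+\exp(-\beta\lambda_n)\right]=O(2^{-n}). \tag{4}$$

**The loss is quadratic.** Let $z^\circ\in\mathcal Z(2^n,\lambda_n)$ satisfy $\Delta(z^\circ)\le\eta_n$. Since $\langle\hat\mu,z\rangle\ge\langle\hat\mu,z^\circ\rangle$,
$$\Delta(z)\le\eta_n+\langle\xi,z-z^\circ\rangle .$$
On $\mathcal G$, part 2 of Lemma 4 bounds the terms with $e\notin P$ by $\delta kmK(\Delta(z)+\eta_n)\le(\Delta(z)+\eta_n)/4$. Let $\xi_P$ be the restriction of $\xi$ to $P$. Part 1 bounds the other terms by
$$\|\xi_P\|\sqrt K\left(\sqrt{\Delta(z)}+\sqrt{\eta_n}\right)\le2K\|\xi_P\|^2+(\Delta(z)+\eta_n)/4 .$$
Rearranging,
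$$\Delta(z)\le3\eta_n+4K\|\xi_P\|^2\qquad\text{on }\mathcal G. \tag{5}$$

**Small regret gives many samples.** Fix $e\in P$ and consider the block of epoch $n-1$. Let $L=2^{n-1}$ be its length, $u$ its word, $W$ the value of its plays and $N_e$ its number of plays of $e$. Then $W\le\mathrm{OPT}_{\mu^{(e)}}(u)+N_e$.

Put $Y=\mathrm{OPT}_\mu(u)-\mathrm{OPT}_{\mu^{(e)}}(u)$. By Fact 1 and part 3 of Lemma 4, $\mathbb EY\ge\gamma L-d$. Changing one context changes $Y$ by at most 2, so the bounded differences inequality gives $\mathbb P(Y<\gamma L/2)=O(1/L)$.

If $Y\ge\gamma L/2$ and $N_e<\gamma L/4$, then $\mathrm{OPT}_\mu(u)-W\ge\gamma L/4$. The left side is nonnegative and has mean at most $x_{n-1}+d$. By Markov's inequality,
$$\mathbb P(N_e<\gamma L/4)\le\frac{4x_{n-1}}{\gamma L}+O(1/L).$$

For large $n$ we have $\gamma L/4\ge2^{n/2}$. So when $N_e\ge\gamma L/4$, the estimate $\hat\mu_e$ comes from this block, and its conditional mean squared error is at most $4/(\gamma L)$. In the other case we use $\xi_e^2\le\delta^2$ on $\mathcal G$. Therefore
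$$\mathbb E\left[\xi_e^2\,\mathbf 1_{\mathcal G}\right]\le\frac{4\delta^2x_{n-1}}{\gamma L}+O(1/L). \tag{6}$$

**Combining the bounds.** Since $\Delta(z)\le1$, inequalities (4), (5) and (6) give
$$x_n\le\frac{32\,kmK\delta^2}{\gamma}\,x_{n-1}+O(1)\le\frac{x_{n-1}}2+O(1).$$
Hence $x_n$ is bounded. If $T$ lies in epoch $n$, then $n\le1+\log_2T$ and $\lambda_n\le\ell_T$. Applying Fact 1 with $T'$ the last round of that epoch,
$$\mathrm{Reg}(T)\le2d+(k+d)\lambda_n+\sum_{q\le n}x_q\le(k+d)\ell_T+O(\log T).\qquad∎$$

### B.4 Proof of Theorem 3

Let $\bar n=O(\sqrt T)$ be the block containing round $T$. Put $b_{e,n}=\min\{1,2\sqrt{3\ln n/T_{e,n}}\}$, with $b_{e,n}=1$ if $T_{e,n}=0$.

Since $T_{e,n}\le n^2$, Hoeffding's inequality and a union bound give $0\le\bar\mu_e-\mu_e\le b_{e,n}$ for all $e$, except with probability $2km\,n^{-4}$. On this event, Lemma 3 and the choice of $z$ imply
$$\Delta(z)\le\eta(n,\ell_n)+\sum_ez_eb_{e,n}.$$
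Our assumption on the lookahead gives $n\,\eta(n,\ell_n)=O(1)$. The number $N_{e,n}$ of plays of $e$ in block $n$ has conditional mean $nz_e$. So, by Fact 1,
$$\mathrm{Reg}(T)\le O(\bar n)+\mathbb E\sum_e\sum_{n\le\bar n}N_{e,n}b_{e,n}.$$

For each $e$, the blocks with $T_{e,n}<\bar n$ contribute at most $2\bar n$. In the other blocks $T_{e,n+1}\le2T_{e,n}$, so
$$N_{e,n}/\sqrt{T_{e,n}}\le3\left(\sqrt{T_{e,n+1}}-\sqrt{T_{e,n}}\right).$$
This sum telescopes, and $T_{e,\bar n+1}\le\bar n^2$. The total is $O(\bar n\sqrt{\log\bar n})$. ∎

## Appendix C. Hardness results: omitted proofs

### C.1 Proof of Theorem 4

Take one arm of delay $d$ and three contexts, called *low*, *middle* and *high*. Their means are $\mu_L=1/4$, $\mu_M=3/8$ and $\mu_H=1$. Their probabilities are $1-2\epsilon$, $\epsilon$ and $\epsilon$.

**Lemma 5.** *Let $n$ be a positive multiple of $d$, let $\ell\ge\ell_T$, and put $F=3n+4d+\ell$. On this instance, every algorithm satisfies*
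$$\mathrm{Reg}(T)\ge\frac1{36}\left\lfloor\frac TF\right\rfloor(\epsilon n)^3(1-2\epsilon)^F .$$

*Proof.* Cut time into frames of length $F$. Divide each frame into consecutive intervals of lengths
$$d,\quad n,\quad d,\quad n,\quad \ell+d,\quad n,\quad d,$$
and call the three intervals of length $n$ *zones*. A frame is *special* if all its contexts are low, except for one high context at a round $t_1$ of the first zone, one middle context at a round $t_2$ of the second, and one high context at a round $t_3$ of the third. This has probability at least $(\epsilon n)^3(1-2\epsilon)^F$.

In a special frame, let $x$ and $y$ be the residues of $t_2-t_1$ and $t_3-t_2$ modulo $d$. The player *errs* if it plays at $t_2$ and $x+y\ge d$, or if it does not play at $t_2$ and $x+y<d$.

**Errors are likely.** Given that the frame is special, $x$ is uniform. The third zone is invisible at round $t_2$, so $y$ is uniform and independent of the pair formed by $x$ and the action at $t_2$. Since $\mathbb P(x+y\ge d\mid x)=x/d$, the conditional probability of an error is at least
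$$\mathbb E\min\{x/d,\,1-x/d\}=\lfloor d^2/4\rfloor/d^2\ge2/9 .$$

**Errors are costly.** If the player misses $t_1$ or $t_3$, insert that play and remove the conflicting ones, which are at most two low plays. This gains at least $\mu_H-2\mu_L=1/2$.

Suppose instead that it plays both, and put $q=\lfloor(t_2-t_1)/d\rfloor+\lfloor(t_3-t_2)/d\rfloor$. Strictly between $t_1$ and $t_3$, the best schedule that plays at $t_2$ has value $(q-2)\mu_L+\mu_M$. The largest possible number of plays there is $q$ if $x+y\ge d$, and $q-1$ otherwise. So after an error, rescheduling these rounds gains at least $\min\{2\mu_L-\mu_M,\ \mu_M-\mu_L\}=1/8$.

Every inserted play is at distance at least $d$ from all other frames. Hence the improvements can be made simultaneously, and $\mathrm{reg}(T)$ is at least $1/8$ times the number of errors in complete frames. ∎

Up to the constant, the argument needs only $\mu_L<\mu_M<2\mu_L<\mu_H$, which is an open condition.

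For part (a), take $\epsilon=1/4$, $n=d$ and $\ell=\ell_T$.

For the lower bound in (b), let $n$ be the least multiple of $d$ with $n\ge\ell+d$, and let $\epsilon=1/(28n)$. Then $F\le7n\le14(\ell+d)$ and $(1-2\epsilon)^F\ge1/2$. So $\liminf_T\mathrm{Reg}(T)/T\ge c/(\ell+d)$ for an absolute constant $c>0$, while $\mathrm{Rew}^*(T)\le\lceil T/d\rceil$.

For the upper bound in (b), repeatedly play an optimal schedule on the $\ell+1$ visible contexts and then skip $d-1$ rounds. By Fact 1, each period of $\ell+d$ rounds earns at least $(\ell+1)g(\mu)$ in expectation. ∎

### C.2 Proof of Theorem 5

Call the contexts $0,1,2,H$, and let $U$ be defined by
$$\tfrac15<\mu_0<\min(\mu_1,\mu_2),\qquad\max(\mu_1,\mu_2)<\tfrac3{10},\qquad\tfrac34<\mu_H<1 .$$
Put $s_1=\mu_1-\mu_0$ and $s_2=\mu_2-\mu_0$, so that $s_1+s_2<\mu_0$. Fix $\mu\in U$ with $s_1/s_2$ rational. Such points are dense in $U$.

**A word with two optimal schedules.** Let $S_0=0$. For $i\ge1$, if $S_{i-1}+s_1\le0$, call $i$ *early* and put $S_i=S_{i-1}+s_1$. Otherwise call $i$ *late* and put $S_i=S_{i-1}-s_2$. This is a rational rotation of the interval $(-s_1-s_2,0]$, so $S_n=0$ for some $n\ge1$. Let $E_i$ and $L_i$ count the early and late indices up to $i$. Then $S_i=s_1E_i-s_2L_i$ and $E_n\ge1$.

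Define a word $y$ on the positions $-d,\dots,(n+2)d+1$. It has:

- context $H$ at positions $0$ and $(n+1)d+1$;
- context 1 at position $id$, for each early $i\le n$;
- context 2 at position $id+1$, for each late $i\le n$;
- context 0 elsewhere.

Wherever $y$ occurs, an optimal schedule plays both copies of $H$, because $\mu_H$ exceeds twice every other mean. Its plays between them lie in $[d,nd+1]$. The *early schedule* $\{id:1\le i\le n\}$ and the *late schedule* $\{id+1:1\le i\le n\}$ have the same value, namely $n\mu_0+s_1E_n=n\mu_0+s_2L_n$.

To see that this value is optimal, define, for $1\le i\le n+1$,
$$\Phi(id)=(i-1)\mu_0+s_1E_{i-1},\qquad \Phi(t)=(i-1)\mu_0+s_2L_{i-1}\quad\text{for } id<t<(i+1)d .$$
The function $\Phi$ is nondecreasing. Indeed, its increment just after $id$ is $-S_{i-1}\ge0$, and its increment on reaching $(i+1)d$ is at least $\mu_0+S_{i-1}>0$. Also, $\Phi(t+d)-\Phi(t)$ is at least the mean reward at position $t$, for every $t\in[d,nd+1]$. Plays are at least $d$ apart, so their total value is at most
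$$\Phi((n+1)d+1)-\Phi(d)=n\mu_0+s_2L_n.$$

**Two nearby instances.** Put $\theta=1/(10\sqrt T)$, and obtain $\mu^\pm$ by adding $\pm\theta$ to $\mu_1$. Both points lie in $U$ for large $T$. Cut time into frames of length $|y|$, and let $J$ count the complete frames in $[1,T]$ that spell $y$. Then $\mathbb EJ=\lfloor T/|y|\rfloor\,4^{-|y|}$.

Take an optimal schedule for $\mu$. Substitute the early schedule in all $J$ frames, or the late schedule in all of them. Both results are optimal for $\mu$, and the first plays context 1 at least $J$ more times than the second. Evaluating them under $\mu^+$ and $\mu^-$ respectively gives
$$\mathrm{OPT}_{\mu^+}+\mathrm{OPT}_{\mu^-}\ge2\,\mathrm{OPT}_\mu+\theta J .$$
The values of any single schedule under $\mu^+$ and $\mu^-$ add up to at most $2\,\mathrm{OPT}_\mu$. So its two regrets, which are nonnegative, satisfy $\mathrm{reg}^+(T)+\mathrm{reg}^-(T)\ge\theta J$.

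Condition on the entire context sequence. The relative entropy between the two Bernoulli distributions is at most $(2\theta)^2/(\mu_1^-(1-\mu_1^-))\le25\theta^2$. By the chain rule, the relative entropy between the two laws of the player's schedule is at most $25T\theta^2=1/4$. By Pinsker's inequality, these laws share at least half of their mass. Integrating over the shared part, and then over the contexts,
$$\mathrm{Reg}_{\mu^+}(T)+\mathrm{Reg}_{\mu^-}(T)\ge\tfrac12\,\theta\,\mathbb EJ\ge c_\mu\sqrt T \tag{7}$$
for some $c_\mu>0$ and all large $T$.

**Category argument.** For a fixed algorithm and horizon, $\mathrm{Reg}_\nu(T)$ is continuous in the mean vector $\nu$. This follows by coupling the Bernoulli rewards. So each set
$$G_q=\{\nu\in U:\ \mathrm{Reg}_\nu(T)>q\,\varphi(T)\text{ for some }T\ge q\},\qquad q=1,2,\dots,$$
is open. By (7), one of $\mu^\pm$ belongs to $G_q$ for all large $T$, and $\mu^\pm\to\mu$. Since the admissible points $\mu$ are dense, $G_q$ is dense in $U$. By Baire's theorem, $\bigcap_qG_q$ is a dense $G_\delta$ subset of $U$, and the limit superior is infinite at each of its points. ∎
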